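# Tight Bounds on Spatial Approximations of Trajectories for Halfspaces and Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many points are needed to represent a trajectory when testing for intersection with halfspaces or large balls. A range that misses the trajectory must miss the points, and a range that the trajectory enters to depth $\alpha$ must contain one of them. In fixed dimension $d$, for halfspaces and trajectories of arclength $L$ with $\alpha\le L\le1$, the worst-case size is $\Theta((L/\alpha)^{1-2^{1-d}})$.

For planar disks of radius at least $r$, Matheny, Xie and Phillips gave the upper bound $O(L/(r^{1/4}\alpha^{3/4}))$. For $\alpha\le r\le L\le 1$ we show that the true planar size is $\Theta(L/\sqrt{r\alpha})$, and that their expression is the true size in three dimensions. We also give tight bounds for longer trajectories in the unit cube and, for halfspaces, for trajectories that are Hölder continuous with exponent $1/\beta$, for integers $1\le\beta<d$. All bounds are unconditional and match up to factors depending only on $d$.

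## 1 Introduction

A spatial scan statistic searches a family of shapes for a region where a measured population differs from a baseline. In the *full model* of Matheny, Xie and Phillips [14], the population consists of trajectories, and a trajectory counts toward every region it enters. Their algorithms first replace each trajectory by $k$ points, at the price of a spatial error $\alpha$. The scanning time is then quadratic in $k$ for halfplanes and cubic for disks, up to logarithms, so the value of $k$ matters a great deal.

They give several ways to choose the points. Even spacing uses $O(L/\alpha)$ points for a trajectory of arclength $L$. An approximate convex hull uses $O(1/\sqrt\alpha)$ points for halfplanes in the unit square. Their Grid Kernel uses $O(L/(r^{1/4}\alpha^{3/4}))$ points for disks of radius at least $r$. They give no lower bounds on $k$.

A gap appears even for halfspaces once altitude or time is added as a coordinate. For a trajectory of unit length in $\mathbb R^3$, even spacing and the classical theory of polytope approximation [6, 11] both give $O(1/\alpha)$ points. A circle shows only that $\Omega(1/\sqrt\alpha)$ are needed. Neither exponent is the right one.

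**Our Contributions.** We construct trajectories that coil at $d-1$ scales, each the square root of the previous one (Section 3). We then show that no trajectory is harder, through an inequality that bounds the size of an approximate convex hull by covering numbers at those scales (Section 4). Section 5 derives the tight bounds, whose main cases appear in Table 1. The exponents are

$$\gamma=1-2^{1-d},\qquad \gamma_\beta=\sum_{i=1}^{d-1}2^{-\lceil i/\beta\rceil}.$$

Thus $\gamma=\gamma_1$ takes the values $1/2,\ 3/4,\ 7/8,\ldots$ in dimensions $2,3,4,\ldots$

| Ranges | Assumptions | Earlier upper bound | Tight bound |
|---|---|---|---|
| Halfspaces, $d\ge3$ | $\alpha\le L\le1$ | $O(L/\alpha)$ | $\Theta((L/\alpha)^\gamma)$ |
| Disks of radius $\ge r$, $d=2$ | $\alpha\le r\le L\le 1/r$ | $O(L/(r^{1/4}\alpha^{3/4}))$ | $\Theta(L/\sqrt{r\alpha})$ |
| Balls of radius $\ge r$, $d\ge3$ | $\alpha\le r\le L\le r^{1-d}$ | $O(L/\alpha)$ | $\Theta(L/(r^{1-\gamma}\alpha^{\gamma}))$ |
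| Halfspaces | Hölder exponent $1/\beta$ and constant 1, integer $1\le\beta<d$, $\alpha\le1$ | $O(\alpha^{-\min\{\beta,(d-1)/2\}})$ | $\Theta(\alpha^{-\gamma_\beta})$ |

*Table 1: Worst-case size of an $\alpha$-approximation (Definition 2.1) of a trajectory in $[0,1]^d$.*

## 2 Preliminaries and Overview

Fix $d\ge2$ and put $m=d-1$. All implied constants depend only on $d$. Ranges are closed, and $B(x,\alpha)$ is the closed ball with center $x$ and radius $\alpha$.

**Trajectories.** A trajectory is a continuous map $t:[0,1]\to\mathbb R^d$, which we often identify with its image. Our lower-bound examples are polygonal, as are the trajectories in [14]. Our upper bounds do not need this assumption.

**Definition 2.1 ($\alpha$-approximation).** A finite set $P\subset\mathbb R^d$ is an *$\alpha$-approximation* of $t$ for a family of ranges if every range $C$ satisfies the following.

1. If $C$ misses $t$, then $C$ misses $P$.
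2. If $B(x,\alpha)\subseteq C$ for some $x\in t$, then $C$ meets $P$.

The points of $P$ need not lie on $t$, although they do in our upper bounds.

In [14], the hypothesis of condition 2 is that every translate of $t$ by a vector of length $\alpha$ meets $C$. For halfspaces this is equivalent to ours. For disks, the literal wording cannot always be met: a circle of radius $r+\alpha/2$ misses the concentric disk of radius $r\ge\alpha$, yet all these translates meet it. The analysis of the Grid Kernel [14, Lemma 4.3] bounds depth of penetration, and Definition 2.1 formalizes that reading. Our lower bounds hold under either wording, since our hypothesis implies theirs.

**Hulls and covering numbers.** An *$\alpha$-hull* of a compact set $X$ is a finite set $P\subseteq X$ such that every point of $X$ is within distance $\alpha$ of $\operatorname{conv}P$. An $\alpha$-hull of $t$ is an $\alpha$-approximation for halfspaces, because a halfspace that meets $\operatorname{conv}P$ also meets $P$.

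A finite set is *$\eta$-exposed* if each of its points is at distance at least $\eta$ from the convex hull of the others. Let $\operatorname{cov}(X,\rho)$ be the least number of sets of diameter at most $\rho$ that cover $X$. A trajectory of arclength at most $L$ has $\operatorname{cov}(t,\rho)\le\lceil L/\rho\rceil$.

**The size function.** Length and diameter, measured in units of $\alpha$, enter our bounds through

$$H(\Lambda,\Delta)=\min_{i\in\{0,\dots,m\}}\ \Lambda^{1-2^{-i}}\,\Delta^{(m-i)/2^{i+1}}.$$

The term $i=0$ is the classical bound $\Delta^{m/2}$, and the term $i=m$ is $\Lambda^\gamma$. The function $H$ is nondecreasing in both arguments, and changing them by constant factors changes $H$ by a constant factor. We also have

$$H(\lambda\Lambda,\Delta)\le\lambda H(\Lambda,\Delta)\ \text{ for }\lambda\ge1,\qquad H(\Lambda,\Delta)=\Lambda^\gamma\ \text{ for }1\le\Lambda\le\Delta.\tag{1}$$

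For the second statement, term $i$ is at least $\Lambda^{1+(m-i-2)/2^{i+1}}$. This exponent equals $\gamma$ for $i\in\{m-1,m\}$ and is at least $1$ otherwise.

**Main challenge.** Each point of an exposed set is extreme for some cell of directions. These cells can be long and thin, with unrelated orientations. Comparing their volumes alone does not take advantage of the length of the trajectory. We instead derive one packing constraint for every spatial scale, and show that no shape of cell is cheap at all of a few chosen scales.

## 3 Trajectories That Are Hard to Approximate

We lift an unevenly spaced grid to a paraboloid. Given positive integers $n_1,\dots,n_m$, let $G=\prod_i\{0,\dots,n_i-1\}$. For $g\in G$ define

$$p(g)=\big(2n_1g_1,\dots,2n_mg_m,\,-|g|^2\big),\qquad u(g)=\big(g_1/n_1,\dots,g_m/n_m,\,1\big).$$

Let $K$ be the convex hull of the points $p(g)$ swept downward:

$$K=\operatorname{conv}p(G)+\{-\lambda e_d:\lambda\ge0\}.$$

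This set is closed and convex. Let $C_g$ be the halfspace $\{w:\langle w,u(g)\rangle\ge|g|^2-1/3\}$.

**Lemma 3.1.** *The sets $K\cap C_g$ are pairwise disjoint, and $C_g$ contains $B(p(g),1/(3\sqrt d))$.*

*Proof.* For $g,h\in G$ we have $\langle p(h),u(g)\rangle=|g|^2-|g-h|^2$. Write a point of $K$ as $w=\sum_h\theta_hp(h)-\lambda e_d$ with convex coefficients $\theta_h$. Then

$$\langle w,u(g)\rangle\le|g|^2-(1-\theta_g).$$

So $w\in C_g$ forces $\theta_g\ge2/3$, which holds for at most one $g$. The second claim follows from $|u(g)|\le\sqrt d$. ∎

**Lemma 3.2.** *There is a polygonal trajectory with waypoint set $p(G)$ that has arclength at most $3\sum_i n_1\cdots n_{i-1}n_i^2$ and diameter at most $3\sum_i n_i^2$.*

*Proof.* Traverse $G$ back and forth by unit steps, with $g_1$ changing most slowly and $g_m$ most quickly. At most $n_1\cdots n_i$ steps change $g_i$. Each such step changes two coordinates of $p(g)$ by at most $2n_i$, so it has length at most $3n_i$. For the diameter, any two grid points can be joined using at most $n_i$ steps in coordinate $i$. ∎

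For example, in $\mathbb R^3$ the choice $(n_1,n_2)=(s^2,s)$ gives $s^3$ waypoints on a trajectory of length $O(s^4)$. The trajectory consists of $s^2$ small parabolic arcs, placed across one large parabolic arc.

**Coils.** A *coil* is a translate of the trajectory of Lemma 3.2 after scaling by $3\sqrt d\,\alpha$. We move $K$ and the halfspaces along with it. Each waypoint $p$ of a coil then has a halfspace $C_p\supseteq B(p,\alpha)$, and the sets $K\cap C_p$ are pairwise disjoint.

**Lemma 3.3.** *For all $\ell,D,\alpha>0$ there is a coil of arclength at most $\ell$ and diameter at most $D$ with $\Omega(H(\ell/\alpha,D/\alpha))$ waypoints.*

*Proof.* Put $\Lambda=\ell/(9m\sqrt d\,\alpha)$ and $\Delta=D/(9m\sqrt d\,\alpha)$. If either is less than $1$, then $H(\ell/\alpha,D/\alpha)=O(1)$ and one waypoint suffices. Otherwise let $N_0=1$ and define

$$\nu_i=\min\Big\{\sqrt\Delta,\ \sqrt{\Lambda/N_{i-1}}\Big\},\qquad N_i=N_{i-1}\nu_i,\qquad n_i=\lfloor\nu_i\rfloor.$$

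By induction $N_i\le\Lambda$ and $\nu_i\ge1$. By Lemma 3.2, before scaling the arclength is at most $3m\Lambda$ and the diameter is at most $3m\Delta$, as required.

The numbers $N_i$ are nondecreasing. Hence, for some $j\in\{0,\dots,m\}$, the first option attains the minimum in the first $m-j$ steps, and the second attains it in the last $j$ steps. Each of the last $j$ steps replaces $N$ by $\sqrt{\Lambda N}$. Therefore

$$N_m=\Lambda^{1-2^{-j}}\big(\Delta^{(m-j)/2}\big)^{2^{-j}}\ge H(\Lambda,\Delta).$$

The number of waypoints is $\prod_i n_i\ge2^{-m}N_m$. ∎

## 4 Small Hulls from Covering Numbers

We first bound the size of exposed sets, and then turn that bound into an $\alpha$-hull.

### 4.1 Packing at One Scale

For $a,\rho>0$ define

$$\omega_\rho(a)=\min\big\{1,\ \max\{1/a,\ a/\rho\}\big\}.$$

In the next lemma, the numbers $1/a_l(p)$ measure the widths of the cell of directions in which $p$ is extreme. They do not depend on $\rho$.

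**Lemma 4.1.** *There is a constant $c_0=c_0(d)$ with the following property. For every 1-exposed set $P\subset\mathbb R^d$, one can assign positive numbers $a_1(p),\dots,a_m(p)$ to each $p\in P$ so that, for all $\rho>0$,*

$$\sum_{p\in P}\ \prod_{l=1}^m\omega_\rho(a_l(p))\le c_0\operatorname{cov}(P,\rho).$$

*Proof.* Each $p$ has a unit vector $u_p$ with $\langle p-q,u_p\rangle\ge1$ for all other $q\in P$. Dividing $u_p$ by $\|u_p\|_\infty\le1$ preserves this inequality and puts $u_p$ on a facet of $[-1,1]^d$. Split $P$ into $2d$ classes by facet. It suffices to treat each class separately, and a class with one point contributes at most $1$. After permuting and reflecting coordinates, we may therefore assume that $|P|\ge2$ and that $u_p=(y_p,1)$ with $y_p\in[-1,1]^m$.

*Cells.* Write $p=(x_p,z_p)\in\mathbb R^m\times\mathbb R$, and define

$$f_p(y)=\langle x_p,y\rangle+z_p,\qquad \mu_p=f_p-\max_{q\ne p}f_q,\qquad Y_p=\{y\in[-1,1]^m:\mu_p(y)\ge0\}.$$

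The function $\mu_p$ is continuous and concave, and $\mu_p(y_p)\ge1$. So $Y_p$ is a convex body with nonempty interior. By John's theorem [12], there are a point $c_p$ and an ellipsoid $E_p$ centered at the origin with

$$c_p+E_p\subseteq Y_p\subseteq c_p+mE_p.$$

Let the semiaxes of $E_p$ have lengths $1/a_l(p)$. The polar ellipsoid $E_p^\circ$ has the same axis directions, with lengths $a_l(p)$.

The point $y^*=c_p-(y_p-c_p)/m$ lies in $Y_p$, and $c_p=\frac1d y_p+\frac md y^*$. Concavity gives $\mu_p(c_p)\ge1/d$. Every point of $c_p+\frac12E_p$ is the midpoint of $c_p$ and a point of $Y_p$. Hence

$$\mu_p\ge\delta:=\frac1{2d}\quad\text{on }c_p+\tfrac12E_p.$$

*Separation.* Take $p\ne q$, $y\in c_p+\frac12E_p$ and $y'\in c_q+\frac12E_q$. Put $\sigma=f_p(y)-f_q(y)$ and $\sigma'=f_q(y')-f_p(y')$. Then

$$\sigma,\sigma'\ge\delta,\qquad\langle x_p-x_q,\,y-y'\rangle=\sigma+\sigma'.$$

Since $f_q$ is the largest of the functions at $y'$, we have $\mu_p(y')=-\sigma'$. For $\theta=\delta/(\delta+\sigma')$, concavity gives

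$$\mu_p\big(y+\theta(y'-y)\big)\ge(1-\theta)\delta-\theta\sigma'=0.$$

So $y+\theta(y'-y)\in Y_p$, and thus $\theta(y'-y)\in(m+\frac12)E_p\subseteq dE_p$. Since $1/\theta\le2d(\sigma+\sigma')$, it follows that

$$y-y'\in2d^2(\sigma+\sigma')E_p.$$

By symmetry the same holds with $E_q$. Put $\kappa=1/(5d^2)$. By the definition of polarity, all $x\in x_p+\kappa E_p^\circ$ and $x'\in x_q+\kappa E_q^\circ$ satisfy

$$\langle x-x',\,y-y'\rangle\ge(\sigma+\sigma')(1-4d^2\kappa)>0.\tag{2}$$

*Packing.* Fix $\rho$ and consider the convex sets

$$W_p=\big(c_p+\tfrac12E_p\big)+\rho^{-1}\big(x_p+\kappa E_p^\circ\big)\subset\mathbb R^m.$$

They are pairwise disjoint. Indeed, $y+x/\rho=y'+x'/\rho$ would give $\langle x-x',y-y'\rangle=-\rho|y-y'|^2\le0$, contrary to (2).

Let $w_p=c_p+x_p/\rho$, and let $v_1,\dots,v_m$ be orthonormal axis directions of $E_p$. The set $W_p$ contains the $2m$ points $w_p\pm\kappa\,\omega_\rho(a_l(p))\,v_l$. Their convex hull lies within distance $1$ of $w_p$ and has volume

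$$\frac{(2\kappa)^m}{m!}\prod_l\omega_\rho(a_l(p)).$$

As $p$ ranges over a subset of $P$ of diameter at most $\rho$, the centers $w_p$ stay within $2\sqrt m+1$ of one another. The corresponding volumes therefore sum to $O(1)$. Summing over a cover of $P$ completes the proof. ∎

### 4.2 Combining Scales

**Lemma 4.2.** *Let $P$ be 1-exposed with diameter at most $\Delta$, where $\Delta\ge1$. Let $i\ge0$ be an integer and put $s=\Delta^{1/2^{i+1}}$. Then*

$$|P|\le c_0\,s^m\prod_{j=1}^{i}\operatorname{cov}\big(P,s^{2^j}\big)^{2^{-j}}.$$

*Proof.* Let $\rho_j=s^{2^j}$ for $1\le j\le i+1$. Put $\lambda_j=2^{-j}$ for $j\le i$, and $\lambda_{i+1}=2^{-i}$. Then $\sum_{j>l}\lambda_j=2^{-l}$ for $0\le l\le i$. In particular, the weights sum to $1$. We claim that

$$\prod_{j=1}^{i+1}\omega_{\rho_j}(a)^{\lambda_j}\ge\frac1s\qquad\text{for all }a>0.\tag{3}$$

If $s=1$, every factor equals $1$. Otherwise write $a=s^x$. Then $\omega_{\rho_j}(a)=s^{-\psi_j(x)}$, where

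$$\psi_j(x)=\max\{0,\min\{x,2^j-x\}\}.$$

The function $F=\sum_j\lambda_j\psi_j$ is continuous and piecewise linear, and it vanishes outside $(0,2^{i+1})$. Its breakpoints inside this interval are among $2^0,\dots,2^i$. At these points, $F(2^l)=2^l\sum_{j>l}\lambda_j=1$. So $F\le1$ everywhere, which proves (3).

Apply (3) to each $a_l(p)$, then Hölder's inequality, and then Lemma 4.1:

$$\frac{|P|}{s^m}\le\sum_{p}\prod_{j}\Big(\prod_l\omega_{\rho_j}(a_l(p))\Big)^{\lambda_j}\le\prod_j\Big(\sum_p\prod_l\omega_{\rho_j}(a_l(p))\Big)^{\lambda_j}\le c_0\prod_{j}\operatorname{cov}(P,\rho_j)^{\lambda_j}.$$

Finally, $\rho_{i+1}=\Delta$ and $\operatorname{cov}(P,\Delta)=1$. ∎

### 4.3 From Exposed Sets to Hulls

**Lemma 4.3.** *Let $X\subset\mathbb R^d$ be compact and let $N\ge1$. Suppose that, for all $0<\eta\le\alpha$, every $\eta$-exposed subset of $X$ has at most $N(\alpha/\eta)^d$ points. Then $X$ has an $\alpha$-hull of size $O(N)$.*

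*Proof.* Put $\theta=1-1/(4d+6)$ and $A=2\big(2/(1-\theta^{1/d})\big)^d$. Start from a finite set $P\subseteq X$ such that every point of $X$ is within $\alpha/2$ of $P$. While $n=|P|$ exceeds $AN$, perform the following round.

Set $\eta=\alpha(2N/n)^{1/d}$, which is at most $\alpha(1-\theta^{1/d})/2$. The points of $P$ at distance at least $\eta$ from the hull of the others form an $\eta$-exposed set. So there are at most $n/2$ of them. By Carathéodory's theorem, each remaining point is within $\eta$ of the hull of at most $d+1$ other points of $P$, which we call its witnesses.

Form a graph on these remaining points, joining two when one is a witness of the other. Its average degree is at most $2d+2$. By Turán's theorem it has an independent set of size at least $(n/2)/(2d+3)$. Delete that set. All witnesses of deleted points survive, so the old hull lies within $\eta$ of the new one.

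Each round multiplies $n$ by at most $\theta$. Read from the last round backward, the values of $\eta$ thus decrease geometrically with ratio at most $\theta^{1/d}$. Their sum is at most $\alpha/2$. The final set is an $\alpha$-hull with at most $AN$ points. ∎

**Theorem 4.1.** *Let $1\le\beta\le m$ and $0\le i\le m/\beta$ be integers. Let $X\subset\mathbb R^d$ be compact, with diameter at most $D$ and $\operatorname{cov}(X,\rho)\le\lceil(\ell/\rho)^\beta\rceil$ for all $\rho>0$. If $0<\alpha\le\min\{\ell,D\}$, then $X$ has an $\alpha$-hull of size*

$$O\Big((\ell/\alpha)^{\beta(1-2^{-i})}\,(D/\alpha)^{(m-\beta i)/2^{i+1}}\Big).$$

*In particular, for $\beta=1$ it has one of size $O(H(\ell/\alpha,D/\alpha))$.*

*Proof.* Since $\operatorname{cov}(X,\ell)=1$, we may assume $D\le\ell$. Let $\eta\le\alpha$, and scale an $\eta$-exposed subset of $X$ by $1/\eta$ to obtain $P$. Apply Lemma 4.2 with $\Delta=D/\eta$, and put $\Lambda=\ell/\eta$. Every scale $\rho_j=s^{2^j}$ used there is at most $\Lambda$, so $\operatorname{cov}(P,\rho_j)\le2(\Lambda/\rho_j)^\beta$. Since $\rho_j^{2^{-j}}=s$, we get

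$$|P|\le2c_0\,\Lambda^{\beta(1-2^{-i})}s^{m-\beta i}=2c_0\,(\ell/\eta)^{\beta(1-2^{-i})}(D/\eta)^{(m-\beta i)/2^{i+1}}.$$

The two exponents sum to at most $\beta i/2+(m-\beta i)/2\le d$. So Lemma 4.3 applies, with $N$ equal to the right side at $\eta=\alpha$. ∎

## 5 Optimal Spatial Approximations

The *worst-case size* for a class of trajectories is the least $k$ such that every trajectory in the class has an $\alpha$-approximation with at most $k$ points.

### 5.1 Halfspaces

**Theorem 5.1.** *Let $0<\alpha\le\min\{L,1\}$. For halfspaces and trajectories in $[0,1]^d$ of arclength at most $L$, the worst-case size is $\Theta(H(L/\alpha,1/\alpha))$. For $L\le1$ this is $\Theta((L/\alpha)^{\gamma})$.*

*Proof.* The upper bound is Theorem 4.1 with $\beta=1$, $\ell=L$ and $D=\sqrt d$.

For the lower bound, take the coil $t$ of Lemma 3.3 with $\ell=L$ and $D=1$, placed in the unit cube. Let $P$ be an $\alpha$-approximation. Every point outside $K$ lies in a halfspace that misses $t$, so condition 1 gives $P\subseteq K$. By condition 2, $P$ meets each of the disjoint sets $K\cap C_p$. The last statement follows from (1). ∎

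In three dimensions, for example, the worst-case size is

$$\Theta\big(\min\{(L/\alpha)^{3/4},\ L^{1/2}\alpha^{-3/4},\ \alpha^{-1}\}\big).$$

### 5.2 Disks and Balls

The Grid Kernel uses cells of width about $\sqrt{r\alpha}$, in which a circle of radius $r$ is nearly straight. We use cells of width proportional to $r$ and handle the curvature by inversion. An inversion centered inside a ball maps its exterior into a convex set, where an approximate hull is enough.

**Lemma 5.1.** *Let $0<\alpha\le\min\{r,\ell\}$. Let $X$ be compact, with diameter at most $r/8$ and $\operatorname{cov}(X,\rho)\le\lceil\ell/\rho\rceil$ for all $\rho>0$. Then some $P\subseteq X$ of size $O(H(\ell/\alpha,r/\alpha))$ meets every ball of radius at least $r$ that contains $B(x,\alpha)$ for some $x\in X$.*

*Proof.* Fix $x_0\in X$. On the sphere of radius $r/2$ about $x_0$, choose a set $Z$ of $O(1)$ points such that every point of the sphere is within $r/8$ of $Z$. For $o\in Z$, the inversion $\iota_o(w)=o+r^2(w-o)/|w-o|^2$ satisfies

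$$|\iota_o(w)-\iota_o(w')|=\frac{r^2\,|w-w'|}{|w-o|\,|w'-o|}.\tag{4}$$

Distances from $o$ to points of $X$ lie in $[3r/8,5r/8]$, so $\iota_o$ is $8$-Lipschitz on $X$. Hence $\iota_o(X)$ has diameter at most $r$ and covering numbers at most $\lceil8\ell/\rho\rceil$. By Theorem 4.1 it has an $(\alpha/3)$-hull $\iota_o(P_o)$ of size $O(H(\ell/\alpha,r/\alpha))$, where $P_o\subseteq X$. Let $P=\{x_0\}\cup\bigcup_{o\in Z}P_o$.

Suppose that a ball $C\supseteq B(x,\alpha)$ of radius at least $r$ misses $P$, where $x\in X$. The balls $(1-\lambda)B(x,\alpha)+\lambda C$, for $0\le\lambda\le1$, lie between $B(x,\alpha)$ and $C$. So we may assume that $C$ has radius exactly $r$.

The center $c$ of $C$ then satisfies $r<|c-x_0|\le9r/8$. The point at distance $r/2$ from $x_0$ toward $c$ is within $5r/8$ of $c$. So some $o\in Z$ is within $3r/4$ of $c$, and lies in the interior of $C$. Consequently

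$$U=\iota_o(\mathbb R^d\setminus C)\cup\{o\}$$

is an open ball. It contains $\iota_o(P_o)$, and hence the convex hull of that set. So $\iota_o(x)$ is within $\alpha/3$ of $U$.

On the other hand, every $w\notin C$ has $|w-x|>\alpha$. Using (4) and $|x-o|\le r$,

$$|\iota_o(w)-\iota_o(x)|\ge\frac{r\,|w-x|}{|w-x|+r}\ge\frac{r\alpha}{\alpha+r}\ge\frac\alpha2.$$

Letting $|w|\to\infty$ gives the same bound for $|o-\iota_o(x)|$. So $\iota_o(x)$ is at distance at least $\alpha/2$ from $U$, a contradiction. ∎

**Theorem 5.2.** *Let $0<\alpha\le r\le1$ and $L\ge\alpha$. Put $M=\min\{\max\{1,L/r\},\,r^{-d}\}$. For balls of radius at least $r$ and trajectories in $[0,1]^d$ of arclength at most $L$, the worst-case size is*

$$\Theta\Big(M\cdot H\Big(\frac{L}{M\alpha},\frac r\alpha\Big)\Big).$$

*For $r\le L\le r^{1-d}$ this is $\Theta(L/(r^{1-\gamma}\alpha^\gamma))$.*

*Proof.* Write $H_0=H(L/(M\alpha),r/\alpha)$, and note that $L/M\ge\min\{L,r\}\ge\alpha$. The last statement follows from (1), since in that range $M=L/r$.

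*Upper bound.* Cover the domain by a grid of closed cubes of diameter $r/8$. There are $O(r^{-d})$ cubes, and an arc of length at most $r$ meets $O(1)$ of them. So $t$ meets $O(M)$ cubes. For each such cube $Q$, let $L_Q$ be the arclength of $t$ within distance $r$ of $Q$, and put $\ell_Q=4L_Q+L/M$. Then $\sum_Q\ell_Q=O(L)$.

We claim that $\operatorname{cov}(t\cap Q,\rho)\le\lceil\ell_Q/\rho\rceil$. This is clear for $\rho\ge r$. For $\rho<r$, choose a maximal subset of $t\cap Q$ with pairwise distances greater than $\rho/2$. The balls of radius $\rho/2$ about its points cover $t\cap Q$. If it has at least two points, the balls of radius $\rho/4$ about them are disjoint, and $t$ travels at least $\rho/4$ inside each. So it has at most $\max\{1,4L_Q/\rho\}$ points, which proves the claim.

Apply Lemma 5.1 to each $t\cap Q$ and take the union of the resulting sets. The union lies on $t$ and satisfies condition 2, so it is an $\alpha$-approximation. By (1), its size is at most a constant times

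$$\sum_QH(\ell_Q/\alpha,r/\alpha)\le\sum_Q\frac{\ell_QM}{L}\,H_0=O(MH_0).$$

*Lower bound.* For each waypoint $p$ of a coil, choose a ball $B_p$ of radius $r$ with $B(p,\alpha)\subseteq B_p\subseteq C_p$. Its center can be taken at distance $r-\alpha$ from $p$ along the inward normal of $C_p$. Note also that every point outside the closed convex set $K$ lies in a ball of radius $r$ that misses $K$.

Let $A\ge20$ be a sufficiently large constant. If $M<A^d$, use one coil from Lemma 3.3 with $\ell=L$ and $D=r$. Any $\alpha$-approximation lies in $K$ and meets every $B_p$. It therefore has $\Omega(H(L/\alpha,r/\alpha))=\Omega(MH_0)$ points.

If $M\ge A^d$, then $r\le L/M$. Put $b=\lfloor M^{1/d}/A\rfloor$. A block of $b^d$ cubical cells of side $20r$ fits in the unit cube, because $M^{1/d}\le1/r$. In each cell place a coil from Lemma 3.3 with $\ell=L/M$ and $D=r$, starting at the center of the cell. Join the center to the floor of the cell by a stem in direction $-e_d$. The stem lies in that coil's set $K$.

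Order the cells so that consecutive cells share a facet. In each cell, the trajectory $t$ climbs the stem, traverses the coil, and retraces its steps. It then moves to the foot of the next stem by a polygonal path of length $O(r)$ along cell boundaries. Its arclength is $O(b^dL/M)$, which is at most $L$ for large $A$.

Let $P$ be an $\alpha$-approximation of $t$. Consider a waypoint $p$ of one coil and a point $w\in B_p\setminus K$. The point $w$ is within $3r$ of the center of the cell. A ball of radius $r$ that contains $w$ and misses $K$ thus stays within $5r$ of the center. It lies in the interior of the cell, where $t$ is contained in $K$, so it misses $t$. Condition 1 gives $w\notin P$.

Hence $P\cap B_p\subseteq K\cap C_p$. The sets $P\cap B_p$ are therefore disjoint within a cell. They are disjoint across cells because each $B_p$ lies in the interior of its own cell. All are nonempty by condition 2, so $|P|=\Omega(b^dH_0)=\Omega(MH_0)$. ∎

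**The planar case.** For $d=2$ and $\alpha\le r\le1$, Theorem 5.2 gives

$$k=\begin{cases}\Theta\big(\sqrt{L/\alpha}\big)&\text{if }\alpha\le L\le r,\\[2pt] \Theta\big(L/\sqrt{r\alpha}\big)&\text{if }r\le L\le1/r,\\[2pt] \Theta\big(r^{-3/2}\alpha^{-1/2}\big)&\text{if }L\ge1/r.\end{cases}$$

In the middle range, the Grid Kernel bound can thus be improved by a factor of order $(r/\alpha)^{1/4}$ and no more. The disk-scanning bound in [14, Table 1] is cubic in $k$. Once the approximations are built, that bound improves by a factor $(r/\alpha)^{3/4}$, up to logarithms.

### 5.3 Rough Trajectories

Arclength is a poor parameter for erratic motion. An alternative is to bound the displacement in terms of elapsed time.

**Theorem 5.3.** *Let $1\le\beta\le d-1$ be an integer and let $0<\alpha\le1$. For halfspaces and trajectories satisfying $|t(a)-t(a')|\le|a-a'|^{1/\beta}$ for all $a,a'\in[0,1]$, the worst-case size is $\Theta(\alpha^{-\gamma_\beta})$.*

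*Proof.* Such a trajectory has diameter at most $1$, and $\operatorname{cov}(t,\rho)\le\lceil\rho^{-\beta}\rceil$. Apply Theorem 4.1 with $\ell=D=1$ and $i=\lfloor m/\beta\rfloor$. The exponent of $1/\alpha$ is

$$\beta(1-2^{-i})+(m-\beta i)/2^{i+1}=\gamma_\beta.$$

For the lower bound, let $\Delta=c/\alpha$ for a small constant $c>0$. We may assume $\Delta\ge1$, since otherwise the claim is trivial. Use the construction of Section 3 with $n_j=\lfloor\Delta^{2^{-\lceil j/\beta\rceil}}\rfloor$, so that $|G|\ge2^{-m}\Delta^{\gamma_\beta}$.

Split the $m$ coordinates into residue classes modulo $\beta$. Let $g^{(l)}$ keep the coordinates of $g$ in class $l$ and set the others to zero. Then $p(g)=\sum_{l=1}^\beta p(g^{(l)})$. Within one class, the side lengths of the grid are at most $\Delta^{1/2},\Delta^{1/4},\dots$ in order. By Lemma 3.2, the points $p(g^{(l)})$ lie on a path $\pi_l$ of length at most $3m\Delta$. Parametrize each $\pi_l$ over $[0,1]$ at constant speed. The map

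$$(a_1,\dots,a_\beta)\mapsto\sum_l\pi_l(a_l)$$

is $O(\Delta)$-Lipschitz, and its image contains $p(G)$.

Compose this map with a Peano curve from $[0,1]$ onto $[0,1]^\beta$ that has Hölder exponent $1/\beta$ and constant $O(1)$ [15]. For each $g$, choose a time at which the composition visits $p(g)$. Interpolate linearly between these times, staying constant before the first and after the last. Interpolation does not increase the Hölder constant within one piece, so it at most triples it overall.

We obtain a polygonal trajectory with waypoint set $p(G)$ and Hölder constant $O(\Delta)$. After scaling by $3\sqrt d\,\alpha$, the constant is at most $1$ if $c$ is small enough. By Lemma 3.1 and the argument for Theorem 5.1, every $\alpha$-approximation has at least $|G|$ points. ∎

## 6 Previous and Related Work

The problem comes from Matheny, Xie and Phillips [14], as does the idea of treating large disks by hull approximations inside grid cells. Their Grid Kernel is the closest earlier result to Theorem 5.2 that we know of.

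Dudley [11] and Bronshteyn and Ivanov [6] approximate a convex body of diameter $D$ using $O((D/\alpha)^{(d-1)/2})$ facets or vertices, respectively. These bounds underlie the theory of kernels [2]. They correspond to the case $i=0$ of Theorem 4.1, and the planar case of Theorem 5.1 is classical.

Arya, da Fonseca and Mount [4] refined the facet bound in terms of surface area, and Arya and Mount [5] in terms of volume, for bodies of width at least $\alpha$. A curve of unit length can have a hull of constant volume, so these refinements leave the worst-case exponent for trajectories unchanged. Agarwal and Har-Peled [1] compute a smallest approximate hull of a given planar set. Ciripoi, Kaihnsa, Löhne and Sturmfels [8] study the limiting faces of hulls of points sampled from smooth trajectories. We know of no earlier tight bound in terms of arclength for $d\ge3$.

Several ingredients of our proofs are borrowed.

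- Packing sums of positions and normals is the idea behind [6, 11]. The map $(x,y)\mapsto y+x/\rho$ is Minty's parametrization of a monotone set [16]; see also [3].
- Pairing a local region with its polar, after splitting the directions into $2d$ classes, is central to [4].
- Repeated deletion of independent sets comes from the hierarchies of Kirkpatrick [13] and Dobkin and Kirkpatrick [10].
- Brown [7] used inversion to relate empty balls to convex hulls. Lifting to a paraboloid is standard [9].

The new elements are the choice of scales in the coils, the inequalities of Lemmas 4.1 and 4.2, and the tight bounds that follow.

## 7 Conclusion

For halfspaces and large balls in any fixed dimension, we determined the worst-case size of a spatial approximation up to constant factors. In the plane, inversion lowers the Grid Kernel's exponent of $1/\alpha$ from $3/4$ to the optimal $1/2$. In higher dimensions, for fixed $L$ and $r$, the best possible saving over even spacing is a factor of order $\alpha^{-2^{1-d}}$. Each additional coordinate therefore reduces the available saving to its square root.

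These results concern size only. We have not optimized the time to construct the approximations or evaluated them on data.
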